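\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\title{Leaving out and partialling out in two-way clustered judge designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A judge design may include fixed effects for two groupings of the cases and also allow general dependence within both. We ask what remains of the judge instruments once the fixed effects are partialled out and the dependent pairs of cases are left out. The two operations do not commute, and one round of them leaves a many instrument bias. Iterating them gives an estimator that has the minimax rate under many weak instruments in every design, however unbalanced. Under random assignment this rate depends on the clustering through one number, attached to the graph with clusters as vertices and cases as edges. Our main result determines the order of this number for all graphs. It shows that one of two estimators always has the optimal rate: a single split of the sample into parts with no cluster in common, or a skew-symmetric estimator built on three clusters. Both are needed. A balanced panel with three periods admits no useful split, yet the effect can be estimated at the rate for independent data. If each defendant is seen in only two of the three periods, no estimator is uniformly consistent.
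\end{abstract}

\section{Introduction}
Judge designs use many instruments, and dependence between cases adds to the many instrument bias. \citet{LW} give two remedies for data that are clustered in several dimensions. Their multidimensional cluster jackknife instrumental variable estimator (MD CJIVE) leaves out all pairs of cases that share a cluster. Their fixed effect (FE) CJIVE leaves out one dimension and models the others by FE.

A researcher may want both protections in both dimensions. Defendant and period FE, for example, allow different judges to meet different defendants at different times, and clustering guards against the dependence that additive effects do not capture. For such models \citet{LW} partial out the FE and then apply the MD CJIVE. However, partialling out links cases that share no cluster, and leaving out destroys orthogonality to the FE. We show that the resulting estimator can be inconsistent even with independent errors.

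One can go on to leave out again, partial out again, and so forth. This paper asks what is left in the limit, and whether any other method could extract more.

The limit defines a bias free estimator, and we prove that no estimator has a better rate in any design. To describe the rate, let $k$ judges be assigned at random and let $\sigma^2$ be the variance of their leniency. Two numbers summarise the clustering. For the first, divide the clusters into two groups, keep the cases whose two clusters fall in the same group, and multiply the residual degrees of freedom of the two subsamples. Let $s$ be the largest such product. For the second, let $t$ be the largest number of clusters that can each be linked to the same three clusters by non-overlapping chains of cases. We show that with many weak instruments a uniformly consistent estimator exists if and only if
\begin{equation}\label{eq:main}
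\sigma^4(s+t^2)/k\to\infty ,
\end{equation}
and that the inverse square root of this quantity is the optimal rate. There are no conditions on cluster sizes, balance, leverage or connectivity.

Each term in \eqref{eq:main} belongs to an estimator. The term $s$ comes from a split-sample estimator. The term $t^2$ comes from an estimator whose weighting matrix, in a three-period panel, is the Kronecker product of two skew-symmetric matrices. The main work is to show that no design requires a third construction.

\paragraph{Literature review}
The jackknife estimator of \citet{AIK} was extended to FE by \citet{CSW} and to one-way clustering by \citet{Lig} and \citet{FLM}. \citet{KMWZ} give a distribution theory for one-way clustering with many controls. For independent data, \citet{MS} show that consistency requires the concentration parameter to grow faster than $\sqrt{k}$. Condition \eqref{eq:main} is the analogue of theirs, with $(s+t^2)^{1/2}$ in place of the sample size. Split-sample instruments go back to \citet{AK}, and \citet{CKMS} split along several clustering dimensions at once.

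The closest econometric work is \citet{JM}. They estimate the variance of least squares under two-way FE and two-way clustering by the minimum norm method of \citet{Rao}. They prove consistency under an eigenvalue condition, which they verify when a sufficiently balanced subpanel surrounds each observation. \citet{Chen} characterises by linear algebra which covariance functionals can be recovered from residuals. Our iterated estimator applies the same minimum norm principle to a different target, and we claim no novelty for that principle. What we add is a matching lower bound that needs no eigenvalue condition, and a condition on the design that is necessary as well as sufficient.

The weighting matrices that we study are known in graph theory as symmetric 2-cycles. \citet{vdH} proved that they are generated by pairs of disjoint cycles and by matrices supported on subdivisions of $K_5$ and $K_{3,3}$; see also \citet{HNT}. The smallest instance of our skew-symmetric matrix is this $K_{3,3}$ generator. Related Betti numbers are computed by \citet{BF} and \citet{KP}. These results do not say how much of the space a single split captures, which is what our main theorem determines. The theorem can be read as a quantitative counterpart of the classification by \citet{Lov} of the graphs without two disjoint cycles. Its proof uses none of these results.

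\paragraph{Outline}
Section \ref{sec:model} gives the model. Section \ref{sec:iterate} introduces the iterated estimator and shows that its rate is optimal. Section \ref{sec:random} specialises to random assignment, and Section \ref{sec:graph} contains the main result. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\paragraph{Notation}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product and $\iota$ for a vector of ones. A projection of a matrix on a space of matrices is orthogonal in the Frobenius inner product. All features of the design, and $\sigma$, may depend on the sample size $n$.

\section{Model and clustering}\label{sec:model}
We use the model of \citet{LW},
\begin{equation}\label{eq:model}
y=X\beta+W\Gamma_2+\varepsilon,\qquad X=Z\Pi+W\Gamma_1+\eta .
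\end{equation}
The vectors $y$ and $X$ hold the outcomes and decisions of $n$ cases. The $n\times k$ matrix $Z$ indicates the judge $J(i)$ of each case $i$. The cases are partitioned into clusters in two ways, and $W$ has a dummy for every cluster in either dimension. Let $M$ project on the orthogonal complement of the columns of $W$, and let $r$ be its rank. Write $i\sim j$ if cases $i$ and $j$ share a cluster, which includes $i=j$.

A weighting matrix removes both the FE and the dependent pairs if it lies in
\[
\cA=\{A\in\mathbb{R}^{n\times n}:\ A=A',\ AW=0,\ A_{ij}=0\text{ whenever }i\sim j\}.
\]
Let $b=\dim\cA$. This number does not depend on the judges. Fix a constant $\bar C\ge 8$.

\begin{assumption}\label{ass:dist}
Conditional on $Z$, the following hold.
\begin{enumerate}[(i)]
\item The elements of $\Pi$ are independent and identically distributed, with variance $\sigma^2>0$ and fourth central moment at most $\bar C\sigma^4$.
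\item Given $\Pi$, the errors have mean zero, and the errors of two sets of cases are independent if no cluster meets both sets.
\item Given $\Pi$, for $u\in\{\varepsilon,\eta\}$ we have $\|\var(Mu)\|_2\le\bar C$ and $\E(\eta'Au)^2\le\bar C\|A\|_F^2$ for all $A\in\cA$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:weak}
$\sigma^2\|Z'MZ\|_2\le\bar C$.
\end{assumption}

Part (i) treats the judges as draws from a population, as in \citet{CI}. Part (iii) limits the strength of the dependence that remains after the FE are removed, but not its pattern. \citet{JM} use a similar bound on quadratic forms. For suitable $\bar C$, part (iii) holds for Gaussian errors with bounded residual covariance matrices, whatever the cluster sizes. As in \citet{LW}, the error covariances may depend on $Z$.

Assumption \ref{ass:weak} places us in the many weak instrument regime, where no contrast between judges is strong by itself. It holds if $\sigma^2$ times the largest caseload is at most $\bar C$.

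Suprema and uniformity statements below range over all $\beta$, $\Gamma_1$ and $\Gamma_2$, and over all distributions that satisfy Assumption \ref{ass:dist}.

\section{Leaving out and partialling out}\label{sec:iterate}
For a symmetric matrix $B$, let $\dddot B$ be $B$ with the entries $i\sim j$ set to zero. Let $P$ project on the columns of $MZ$ and let $k'$ be its rank. The MD CJIVE on the residualised data is $X'By/X'BX$ with $B=M\dddot PM$. This matrix need not lie in $\cA$.

\begin{proposition}\label{prop:bias}
Let the sample consist of disjoint complete $m_1\times m_2$ arrays, whose rows and columns are the clusters. Let the pairs $(\varepsilon_i,\eta_i)$ be independent draws from a fixed centred normal distribution with covariance $\xi\ne0$, independent of $(Z,\Pi)$. Then for every $Z$,
\[
\E(\eta'M\dddot PM\varepsilon\mid Z)=\frac{\xi k'}{m_1m_2}.
\]
If $m_1$ and $m_2$ are fixed, $k'\to\infty$ and Assumptions \ref{ass:dist} and \ref{ass:weak} hold, the MD CJIVE is inconsistent.
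\end{proposition}

The bias term of two stage least squares is $\xi k'$, so a fraction $1/(m_1m_2)$ of it survives.

The maps $B\mapsto\dddot B$ and $B\mapsto MBM$ are both orthogonal projections on the space of symmetric matrices, and their ranges intersect in $\cA$. By von Neumann's theorem on alternating projections, applying them in turn converges to the projection on $\cA$. We start from $ZZ'$ and call the limit $A^*$.

More generally, let $\cA_0$ be a subspace of $\cA$ and $A$ the projection of $ZZ'$ on it. Define
\[
\hat\beta(\cA_0)=\frac{X'Ay}{X'AX},\qquad \kappa(\cA_0)=\sigma^2\|A\|_F .
\]
We call $\hat\beta(\cA)$ the iterated estimator and write $\kappa=\kappa(\cA)=\sigma^2\|A^*\|_F$. All these estimators are invariant to the FE, and they are bias free in the sense that $\E(X'A\varepsilon\mid Z)=0$.

\begin{theorem}\label{thm:rate}
Consider designs $(Z,W)$ that satisfy Assumption \ref{ass:weak}.
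\begin{enumerate}[(i)]
\item If $\kappa(\cA_0)\to\infty$, then $\hat\beta(\cA_0)-\beta=O_p(1/\kappa(\cA_0))$ uniformly.
\item For every such design and every estimator $\tilde\beta$,
\[
\sup\Pr\Big(|\tilde\beta-\beta|\ge\frac{1}{8(\bar C+\kappa)}\Big)\ge\frac13 .
\]
\end{enumerate}
\end{theorem}

The idea behind (ii) is that two-way clustered noise can imitate everything that the iteration discards. The required change to the error covariance matrix may be very large and indefinite. Adding large common cluster shocks makes it a valid covariance matrix, and the FE absorb these shocks. For this reason the theorem needs no condition on the leverage of $W$.

\section{Random assignment}\label{sec:random}
Theorem \ref{thm:rate} holds for any assignment of cases to judges. Under random assignment, $\kappa^2$ has mean close to $2\sigma^4b/k$, which separates the role of the judges from that of the clusters.

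\begin{assumption}\label{ass:random}
The clusters are non-random and the $J(i)$ are independent and uniform on $\{1,\dots,k\}$. Moreover, $k\to\infty$, $\sigma$ is bounded, and Assumption \ref{ass:weak} holds with probability tending to one.
\end{assumption}

\begin{theorem}\label{thm:random}
Let Assumption \ref{ass:random} hold.
\begin{enumerate}[(i)]
\item If $\cA_0\subseteq\cA$ is non-random with dimension $d$ and $\sigma^4d/k\to\infty$, then $\hat\beta(\cA_0)-\beta=O_p(\sigma^{-2}\sqrt{k/d})$ uniformly.
\item For $n$ large enough, every estimator $\tilde\beta$ satisfies
\[
\sup\Pr\Big(|\tilde\beta-\beta|\ge\frac{1}{8\bar C+24\sigma^2\sqrt{b/k}}\Big)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

Without FE or clustering the admissible matrices are those with zero diagonal. They form a space of dimension $\binom n2$, which gives the familiar condition $n\sigma^2/\sqrt k\to\infty$. Thus $\sqrt{2b}$ acts as an effective sample size.

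When all clusters are small, a count of constraints determines $b$ to first order. The symmetric matrices with $AW=0$ form a space of dimension $\binom{r+1}2$. Each of their rows sums to zero over every cluster, so the diagonal vanishes once the entries with $i\sim j$ and $i\ne j$ do. If $n_g$ are the cluster sizes in both dimensions, then
\begin{equation}\label{eq:count}
\binom{r+1}2-\sum_g\binom{n_g}2\le b\le\binom{r+1}2 .
\end{equation}
With large clusters the lower bound can be negative, and the pattern in which the clusters overlap starts to matter.

\section{The cluster graph}\label{sec:graph}
Let $\cG$ be the bipartite multigraph that has the clusters as vertices and an edge for each case, joining its two clusters. Orient all edges from the first dimension to the second. Then $W'a=0$ says that $a$ is a circulation: inflow equals outflow at every vertex. The dimension of the space of circulations of a graph $G$ is its cycle rank,
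\[
\rho(G)=\#\text{edges}-\#\text{vertices}+\#\text{components}.
\]
Hence $r=\rho(\cG)$, and the cycle rank of a subgraph is the residual degrees of freedom of the corresponding subsample. For a vertex set $U$, let $G[U]$ be the subgraph induced by $U$ and $G-U$ the subgraph induced by its complement.

\subsection{Splitting the sample}
Choose a set $U$ of clusters. Let $M_1$ and $M_2$ be the $n\times n$ projections on the circulations of $\cG[U]$ and of $\cG-U$. Each removes the FE within one subsample and sets all other cases to zero. The matrices $M_1BM_2+M_2B'M_1$, with $B$ arbitrary, form a subspace of $\cA$ of dimension $\rho(\cG[U])\rho(\cG-U)$. The projection of $ZZ'$ on it is
\[
A=M_1ZZ'M_2+M_2ZZ'M_1 ,
\]
so the leniency measured in one subsample serves as the instrument in the other. The \emph{split estimator} uses a set $U$ that attains
\[
s=s(\cG)=\max_U\rho(\cG[U])\,\rho(\cG-U).
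\]

\subsection{Three clusters}\label{sec:three}
Suppose that $t\ge3$ defendants each have one case in each of three periods, so that $\cG$ is the complete bipartite graph $K_{3,t}$. In any split one side has at most one period and therefore no degrees of freedom. Hence $s=0$.

Nevertheless $\cA$ is large. Sort the cases by defendant and then by period, and partition $A\in\cA$ into $3\times3$ blocks. Each block has a zero diagonal and zero row and column sums. It is therefore a multiple of
\[
R=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},
\]
and $A=B\otimes R$ for a $t\times t$ matrix $B$. As $R$ is skew-symmetric, $A$ is symmetric exactly when $B$ is skew-symmetric. Then $B$ has a zero diagonal, so pairs of cases with the same defendant are left out. The period FE are removed exactly when $B\iota=0$. It follows that
\begin{equation}\label{eq:K3t}
\cA=\{B\otimes R:\ B'=-B,\ B\iota=0\},\qquad b=\binom{t-1}2 .
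\end{equation}
If $\tilde Z_p$ holds the judge dummies of period $p$ in deviation from their means, the projection of $ZZ'$ has $B=\frac16\sum_{p,q}R_{pq}\tilde Z_p\tilde Z_q'$.

A subdivision of $K_{3,t}$ replaces its edges by internally disjoint paths. A circulation is constant up to sign along each path, so the matrices in $\cA$ that are supported on such a subgraph again form a space of dimension $\binom{t-1}2$. For a general design, let $t=t(\cG)$ be the largest $t\ge3$ for which $\cG$ contains a subdivision of $K_{3,t}$, and put $t=2$ if there is none. The \emph{three-cluster estimator} uses the corresponding subspace.

\subsection{The two constructions suffice}
In a large design there are many splits and many subdivisions, and $\cA$ contains all linear combinations of the associated matrices. Our main result is that combining them gains at most a constant factor.

\begin{theorem}\label{thm:graph}
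There is a universal constant $C_0$ such that for every cluster graph
\[
\max\Big\{s,\binom{t-1}2\Big\}\ \le\ b\ \le\ \binom{t-1}2+C_0(s+1).
\]
\end{theorem}

The proof is in Appendix \ref{app:graph}. If $s$ is of order $r^2$, the bound follows from \eqref{eq:count}. Otherwise we show that nearly all degrees of freedom depend on one cluster, or on a set of three. In both situations we then bound the contribution of the remainder by a multiple of $s$.

\begin{corollary}\label{cor:main}
Under Assumption \ref{ass:random}, a uniformly consistent estimator of $\beta$ exists if and only if \eqref{eq:main} holds. The minimax rate is then $\sigma^{-2}\sqrt{k/(s+t^2)}$. The iterated estimator attains it. So does the split estimator if $s\ge\binom{t-1}2$, and the three-cluster estimator otherwise.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:graph}, the numbers $b+1$, $s+t^2$ and $\max\{s,\binom{t-1}2\}+1$ are within universal factors of each other. Since $\sigma^4/k\to0$, the claims follow from Theorem \ref{thm:random}.
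\end{proof}

\section{Illustrations}\label{sec:examples}
Table \ref{tab:ex} lists four panels of $N$ defendants, with FE and clustering for both defendants and periods. The third row is \eqref{eq:K3t}. The values of $b$ in the other rows follow from (G2) and (G4) in Appendix \ref{app:graph}: a defendant with two cases acts as an edge between two periods, and such an edge contributes nothing unless some cycle avoids both periods. In the last row this leaves two disjoint sets of $N/3$ parallel edges, and only the block of $A$ that links the two sets can be nonzero.

\begin{table}[ht]
\centering
\caption{Degrees of freedom and bias free weighting matrices in four panels.}\label{tab:ex}
\begin{tabular}{lcccc}
\toprule
Periods in which a defendant is seen & $r$ & $s$ & $t$ & $b$\\
\midrule
$\{1,2\}$ & $N-1$ & $0$ & $2$ & $0$\\
$\{1,2\}$, $\{2,3\}$ or $\{1,3\}$ & $N-2$ & $0$ & $2$ & $0$\\
$\{1,2,3\}$ & $2N-2$ & $0$ & $N$ & $\binom{N-1}2$\\
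$\{1,2\}$, $\{2,3\}$ or $\{3,4\}$ & $N-3$ & $(N/3-1)^2$ & $2$ & $(N/3-1)^2$\\
\bottomrule
\end{tabular}
\\[1ex]
\begin{minipage}{0.9\textwidth}
\footnotesize\textit{Note:} A defendant has one case in each listed period. Where three patterns are listed, each applies to a third of the defendants.
\end{minipage}
\end{table}

The second and fourth panels have the same number of cases and almost the same degrees of freedom. No estimator is uniformly consistent in the second, whereas the fourth allows the rate $\sqrt k/(n\sigma^2)$ of independent data. The third panel also allows this rate, although every split gives the zero matrix.

At the other extreme, suppose that every cluster has at least three cases and that the largest has $o(n)$. Then $r\ge n/3$ and \eqref{eq:count} gives $b/r^2\to1/2$. The iterated estimator again has the rate of independent data. This includes sparse designs that do not contain a single complete $2\times2$ subpanel.

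Finally, the theorem of \citet{vdH} quoted in the introduction, combined with Kuratowski's theorem, shows that $b=0$ exactly when $\cG$ is planar and has no two disjoint cycles. In these designs $\kappa=0$ for every assignment of judges. They share the difficulty that \citet{LW} find for clustering on the judge, even when every judge works in many clusters.

\section{Concluding remarks}\label{sec:conclusion}
We determined when a judge design with two-way FE and general two-way clustering permits consistent estimation, and at what rate. Iterating the two operations behind the MD CJIVE attains this rate and requires no search over splits. Under random assignment, one split or one set of three clusters already attains it.

The results have some limitations. The lower bounds concern the linear model \eqref{eq:model} with unrestricted FE. They use Gaussian errors and do not impose that $X$ is binary, so bounds on the FE could allow better rates. The constant $C_0$ from our proof is very large, so Theorem \ref{thm:graph} compares rates and not finite sample precision. We also give no distribution theory.

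The proofs of Theorems \ref{thm:rate} and \ref{thm:random} apply unchanged to any number of clustering dimensions that all carry FE. Theorem \ref{thm:graph} is specific to two. We do not know whether a finite list of constructions suffices for three.

\appendix

\section{Bias of the MD CJIVE}
\begin{proof}[Proof of Proposition \ref{prop:bias}]
Let $B=M\dddot PM$. The expectation equals $\xi\tr(B)=\xi\sum_{i\not\sim j}P_{ij}M_{ij}$. For $i\not\sim j$ we have $M_{ij}=1/(m_1m_2)$ if both cases lie in the same array, and $M_{ij}=0$ otherwise. Since $PW=0$, row $i$ of $P$ sums to zero over each of the two clusters of $i$ and over its whole array. By inclusion and exclusion, its sum over the cases $j\not\sim i$ in that array is $P_{ii}$. Hence $\tr(B)=k'/(m_1m_2)$.

Next, $\|B\|_F^2\le k'$. Also $\|B\|_2\le4$, because $\dddot P$ is a signed sum of $P$ and three block diagonal parts of $P$. Finally, $\E\|MZ\Pi\|^2=\sigma^2\tr(Z'MZ)\le\bar Ck'$. Therefore $X'B\varepsilon=\xi k'/(m_1m_2)+O_p(\sqrt{k'})$ and $X'BX=O_p(k')$, so their ratio does not tend to zero.
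\end{proof}

\section{Rates of convergence}
\subsection{Upper bound}
\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
Let $A$ be the projection of $ZZ'$ on $\cA_0$ and $a=\|A\|_F$, so that $\tr(Z'AZ)=a^2$. Since $AZ\iota=A\iota=0$, we may take $\E\Pi=0$. From $A=MAM$ and Assumption \ref{ass:weak},
\[
\sigma^2\|AZ\|_F^2\le\bar Ca^2,\qquad\sigma^2\|Z'AZ\|_F\le\bar Ca .
\]
Thus $\Pi'Z'AZ\Pi$ has mean $\sigma^2a^2=a\kappa(\cA_0)$ and variance at most $\bar C\sigma^4\|Z'AZ\|_F^2\le\bar C^3a^2$. For $u\in\{\varepsilon,\eta\}$, Assumption \ref{ass:dist} gives $\E(\Pi'Z'Au)^2\le\bar C^2a^2$ and $\E(\eta'Au)^2\le\bar Ca^2$. Hence
\[
X'AX/a=\kappa(\cA_0)+O_p(1),\qquad X'A\varepsilon/a=O_p(1),
\]
where the second moments of the $O_p(1)$ terms are bounded in terms of $\bar C$ alone. The claim follows from $\hat\beta(\cA_0)-\beta=X'A\varepsilon/X'AX$.
\end{proof}

\subsection{Lower bound}
\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
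We prove the bound with $\kappa$ replaced by any number $\bar\kappa\ge\kappa$.

Let $\mathcal S$ be the symmetric matrices that vanish at all $i\not\sim j$. If $B=MBM$, then $\tr(BMD_0M)=\tr(BD_0)$. Within the symmetric matrices with $B=MBM$, the space $\cA$ is therefore the orthogonal complement of $\{MD_0M:D_0\in\mathcal S\}$. The matrices $K=MZZ'M$ and $ZZ'$ have the same projection on $\cA$, so
\[
K=A^*+D,\qquad D=MD_0M\text{ for some }D_0\in\mathcal S,\qquad\sigma^2\|D\|_2\le\bar C+\bar\kappa .
\]
Put $\delta=1/(4(\bar C+\bar\kappa))$ and
\[
\Lambda=\begin{pmatrix}\delta^2&\delta\\\delta&0\end{pmatrix},\qquad\Lambda_0=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Then $\|\Lambda\|_F\le2\delta$ and $\|\sigma^2\Lambda\otimes D\|_2\le1/2$.

\emph{Two models.} In both, $\Pi\sim N(0,\sigma^2I)$, and the stacked reduced form errors $(\varepsilon+\beta\eta,\eta)$ are centred Gaussian and independent of $\Pi$. In model 1, $\beta=\delta$ and their covariance matrix is $I_{2n}$. In model 0, $\beta=0$ and their covariance matrix is
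\[
\Sigma=I_{2n}+\sigma^2\Lambda\otimes D_0+\tau I_2\otimes WW'.
\]
The kernel of $I_2\otimes WW'$ is the range of $\tilde M=I_2\otimes M$. On this space the first two terms give the quadratic form of $I+\sigma^2\Lambda\otimes D\succeq I/2$. Hence $\Sigma$ is positive definite for $\tau$ large enough, by a Schur complement argument (Finsler's lemma). Fix such a $\tau$.

Since $D_0$ and $WW'$ lie in $\mathcal S$, both models satisfy Assumption \ref{ass:dist}(ii). In both, the covariance matrix of $(M\varepsilon,M\eta)$ has spectral norm at most $2$. For $A\in\cA$ the form $\eta'Au=(M\eta)'A(Mu)$ has mean zero, and Isserlis' formula bounds its second moment by $8\|A\|_F^2$. So Assumption \ref{ass:dist}(iii) holds too.

\emph{Residualised data.} On the range of $\tilde M$, the vector $(My,MX)$ is centred Gaussian with covariance matrix
\[
V_1=I+\sigma^2(\Lambda_0+\Lambda)\otimes K\quad\text{or}\quad V_0=I+\sigma^2\Lambda_0\otimes K+\sigma^2\Lambda\otimes D .
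\]
We have $V_1\succeq I$ and $\|V_1-V_0\|_F=\|\Lambda\|_F\,\kappa\le1/2$. The eigenvalues $1+\lambda_i$ of $V_1^{-1/2}V_0V_1^{-1/2}$ therefore satisfy $\sum\lambda_i^2\le1/4$. The Kullback--Leibler divergence is
\[
\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\sum_i\lambda_i^2\le\tfrac18 .
\]
By Pinsker's inequality the total variation distance is at most $1/4$.

\emph{Full data.} Write the stacked data as $Y+(I_2\otimes W)\gamma$, where $\gamma=(\beta\Gamma_1+\Gamma_2,\Gamma_1)$ is unrestricted. In both models draw $\gamma\sim N(0,\omega I)$ independently of $Y$. The data are equivalent to the pair $\tilde MY$ and $(I-\tilde M)Y+(I_2\otimes W)\gamma$. The vector $(I_2\otimes W)\gamma$ is a non-degenerate Gaussian on the range of $I-\tilde M$. Conditional on $Y$, dropping the shift $(I-\tilde M)Y$ thus changes the distribution by an amount that tends to zero in total variation as $\omega\to\infty$. By dominated convergence this also holds unconditionally. For large $\omega$, the distance between the two distributions of the full data is therefore at most $1/3$.

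The events $|\tilde\beta|<\delta/2$ and $|\tilde\beta-\delta|<\delta/2$ are disjoint. The probabilities of $|\tilde\beta-\beta|\ge\delta/2$ in the two models hence add up to at least $2/3$. One of them is at least $1/3$ on average over $\gamma$, and so for some fixed $\gamma$.
\end{proof}

\subsection{Random assignment}
\begin{lemma}\label{lem:norm}
Let the $J(i)$ be independent and uniform, and let $A$ be the projection of $ZZ'$ on a non-random subspace of $\cA$ of dimension $d$. Then $\E\|A\|_F^2=2d(k-1)/k^2$ and $\var(\|A\|_F^2)=O(d/k+d^2/k^3)$, with a universal constant.
\end{lemma}

\begin{proof}
For a pair $e=\{i,j\}$ of distinct cases let $\chi_e=1\{J(i)=J(j)\}-1/k$. Matrices in $\cA$ have a zero diagonal and are orthogonal to $\iota\iota'$. Hence $\|A\|_F^2=2\sum_{e,f}Q_{ef}\chi_e\chi_f$ for a non-random orthogonal projection matrix $Q$ of rank $d$. The $\chi_e$ are pairwise independent with mean zero and variance $(k-1)/k^2$. This gives the expectation. It also bounds the variance of $\sum_eQ_{ee}\chi_e^2$ by $d/k$.

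For disjoint $e$ and $f$ let $\zeta_{ef}=\chi_e\chi_f$. For $e=\{i,j\}$ and $f=\{i,l\}$ with $j\ne l$, let $\zeta_{ef}=\chi_e\chi_f-\chi_{\{j,l\}}/k$. In both cases $\E\zeta_{ef}^2\le1/k^2$, and averaging $\zeta_{ef}$ over the judge of any one case in $e\cup f$ gives zero. Terms with different sets $e\cup f$ are therefore uncorrelated. Each set arises from six ordered pairs $(e,f)$, so the variance of $\sum_{e\ne f}Q_{ef}\zeta_{ef}$ is at most $6\|Q\|_F^2/k^2=6d/k^2$.

What remains is $k^{-1}\sum_{j\ne l}T_{jl}\chi_{\{j,l\}}$, with $T_{jl}=\sum_{i\ne j,l}Q_{\{i,j\},\{i,l\}}$. Write an orthonormal basis of the range of $Q$ as symmetric matrices $B_1,\dots,B_d$ with zero diagonal, so that $\|B_p\|_F^2=2$. The $T_{jl}$ are the off-diagonal entries of $\sum_pB_p^2$, which is positive semidefinite with trace $2d$. Hence $\sum_{j\ne l}T_{jl}^2\le4d^2$, and the remaining term has variance at most $8d^2/k^3$.
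\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
(i) As $\sigma$ is bounded, $d/k\to\infty$. Lemma \ref{lem:norm} and Chebyshev's inequality give $\kappa(\cA_0)^2=(2\sigma^4d/k)(1+o_p(1))$. Now apply the moment bounds in the proof of Theorem \ref{thm:rate}(i) conditionally on $Z$.

(ii) Put $\bar\kappa=3\sigma^2\sqrt{b/k}$. By Markov's inequality, with probability at least $7/9-o(1)$ both $\kappa\le\bar\kappa$ and Assumption \ref{ass:weak} hold. For such $Z$ use the two models in the proof of Theorem \ref{thm:rate}(ii), and for other $Z$ use standard normal errors. The value of $\delta$ does not depend on $Z$. One value of $\omega$ serves for all $Z$, as there are finitely many. The two unconditional error probabilities add up to at least $\frac23(\frac79-o(1))$, which exceeds $1/2$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}
Section \ref{sec:graph} established the lower bound. We prove the upper bound for all finite graphs $G$, with loops and parallel edges allowed. A loop adds two to the degree of its vertex.

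Orient $G$ arbitrarily. Let $b(G)$ be the dimension of the space of symmetric matrices, indexed by the edges, whose rows are circulations and whose $(e,f)$ entry vanishes when $e$ and $f$ have a common vertex. Reversing an edge only changes signs, so the orientation does not affect $b(G)$. Define $s(G)$ and $t(G)$ as in Section \ref{sec:graph}.

\subsection{Elementary facts}
\begin{enumerate}[(G1)]
\item Passing to a subgraph does not increase $\rho$, $s$ or $t$. Also, $b(G)\le\rho(G)^2$.
\item Deleting an edge with ends $u$ and $v$ lowers $b$ by at most $\rho(G-\{u,v\})$. Indeed, the row of that edge is a circulation of $G-\{u,v\}$, and the matrices in which this row vanishes are those of the smaller graph. We call the decrease in $b$ the \emph{cost} of a deletion.
\item If $G-v$ is a forest, then $b(G)=0$. By (G2) the edges at $v$ can be deleted at no cost, and a forest has no nonzero circulation.
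\item Two operations leave $\rho$ and $b$ unchanged and do not increase $s$ or $t$. The first deletes a vertex of degree at most one. The second replaces a vertex of degree two that has no loop, together with its edges, by a single edge. For the second, a circulation takes the same value on both edges when they are oriented consistently. Their rows then coincide and satisfy exactly the constraints of the merged edge.
\item In a graph with minimum degree at least two, call a component of the subgraph induced by the vertices of degree two a \emph{thread}. The vertices of a thread lie on the same cycles, and removing a thread lowers $\rho$ by at most one. Since $\sum_u(\deg u-2)\le2\rho$, there are at most $2\rho$ vertices of higher degree. There are at most $3\rho$ threads. This is clear for a component that is a cycle. In another component, of cycle rank $\rho'$, replacing each thread by an edge leaves at most $2\rho'$ vertices and hence at most $3\rho'$ edges.
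\end{enumerate}

\subsection{Parallel edges}
\begin{lemma}\label{lem:cover}
Every graph $G$ has a family $\mathcal U$ of at most $3200$ vertex sets with the following property. Any two vertices $u$ and $v$, possibly equal, lie in some $U\in\mathcal U$ with $\rho(G-U)\ge\frac12\rho(G-\{u,v\})$.
\end{lemma}

\begin{proof}
Let $F$ be any graph, $\rho=\rho(F)$ and $h(U)=\rho-\rho(F-U)$. This is the codimension of the space of circulations that vanish on all edges meeting $U$, so $h$ is subadditive. Call $U$ \emph{light} if $h(U)\le\rho/4$. Group the vertices into \emph{classes} according to the set of cycles through them. If $u$ lies in the class $U$, then $F-U$ and $F-u$ have the same cycles. Cycles span the circulations, so $h(U)=h(u)$.

We claim that the vertices of $F$ can be partitioned into at most $56$ parts, each of which is light or a class. This is trivial if $\rho=0$. Otherwise delete the bridges, which changes no cycle. Isolated vertices have $h=0$, and all others now have degree at least two. A vertex of degree at least three has $h(u)\le\deg u-1\le2(\deg u-2)$. By (G5) these vertices contribute at most $4\rho$ to the sum of $h$ over the classes, and the threads at most $3\rho$.

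Make each class with $h>\rho/8$ a part. Merge the other classes one at a time, closing a part as soon as its sum of $h$ exceeds $\rho/8$. These parts are light. All parts but one have a sum above $\rho/8$ and the total is at most $7\rho$, which proves the claim.

Partition $G$ in this way. Put in $\mathcal U$ all unions of one or two light parts. For each remaining part $U_1$, which is a class, also partition $G-U_1$. Put in $\mathcal U$ the set $U_1$ and its unions with the parts of $G-U_1$. This gives at most $56\cdot57\le3200$ sets.

If $u$ and $v$ both lie in light parts, the union $U$ of these parts has $\rho(G-U)\ge\rho(G)/2$. Otherwise, say, $u$ lies in a remaining part $U_1$. If $v\in U_1$, take $U=U_1$. If not, let $U_2$ be the part of $G-U_1$ that contains $v$. Whether $U_2$ is light or a class,
\[
\rho(G-U_1-U_2)\ge\tfrac34\rho(G-U_1-v)=\tfrac34\rho(G-\{u,v\}).\qedhere
\]
\end{proof}

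Call a graph \emph{reduced} if every vertex has degree at least three and at most three edges have the same ends. The second condition also applies to loops.

\begin{lemma}\label{lem:reduce}
For every graph $G$ there is a reduced graph $G'$, possibly empty, with $s(G')\le s(G)$, $t(G')\le t(G)$ and $b(G)\le b(G')+6400\,s(G)$.
\end{lemma}

\begin{proof}
By (G4) we may assume that all degrees are at least three, except in components that consist of one vertex and one loop. Mark these loops. Whenever more than three edges have the same ends, mark all but three. Deleting the marked edges and then the isolated vertices gives a reduced graph $G'$.

Deleting marked edges does not change the components of any $G[U]$, so at most $\rho(G[U])$ of them lie in $G[U]$. By (G2) and Lemma \ref{lem:cover}, the total cost is at most
\[
\sum_{uv\text{ marked}}\rho(G-\{u,v\})\le2\sum_{U\in\mathcal U}\rho(G[U])\rho(G-U)\le6400\,s(G).\qedhere
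\]
\end{proof}

\subsection{Graphs without a good split}
Say that a graph is of \emph{star type} if removing some vertex leaves a forest. Say that it is of \emph{triangle type} if it has three vertices such that removing any two of them leaves a forest.

\begin{lemma}\label{lem:stable}
There are constants $c>0$ and $r_0\ge1000$ with the following property. If $G$ has minimum degree at least three, $r=\rho(G)\ge r_0$ and $s(G)\le cr^2$, then $G$ can be made of star type or of triangle type by deleting at most $r/100$ edges.
\end{lemma}

\begin{proof}
Let $\theta=1/4200$ and $\alpha=\theta^2/7$. By the degree condition $G$ has at most $3r$ edges. Call a vertex a \emph{hub} if its degree exceeds $\alpha r$.

\emph{Step 1: contraction.} As long as possible, contract an edge with two distinct ends whose degrees add up to at most $\alpha r$, keeping loops and parallel edges. Call the result $H$. No hub is involved in a contraction and no new hub arises. Contraction preserves cycle rank, so $\rho(H)=r$. Every split of $H$ lifts to a split of $G$ with the same cycle ranks, so $s(H)\le s(G)$. Likewise, if removing some edges and hubs from $H$ leaves a forest, so does removing them from $G$. It therefore suffices to prove the conclusion for $H$, with hubs as the special vertices.

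Call a vertex of $H$ \emph{large} if its degree exceeds $\alpha r/2$, and \emph{small} otherwise. There are at most $L=12/\alpha$ large vertices, and no two distinct small vertices are adjacent.

\emph{Step 2: units.} We form a list of small subgraphs, called units. Each loop is a unit, and so is each edge between two distinct large vertices. If a small vertex has $d\ge2$ edges that are not loops, order them cyclically with parallel edges consecutive. Each of these $d$ edges forms a unit together with its successor.

This gives one unit per edge, except for an edge that is the only non-loop at a small vertex. Such an edge is a bridge. The number $N$ of units thus satisfies $r\le N\le3r$. A unit has at most two edges, three vertices and two hubs. Each edge lies in at most two units.

Let $N(U)$ be the number of units with all their vertices in $U$. Let $m_0$ count those that consist of one edge. For small $x\in U$, let $d_x$ count the non-loop edges at $x$ in $H[U]$. Counting edges, vertices and components gives
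\[
\rho(H[U])\ge m_0+\sum_x\max\{d_x-1,0\}-L .
\]
At most $2\max\{d_x-1,0\}$ of the two-edge units at $x$ lie in $U$. Hence $N(U)\le2(\rho(H[U])+L)$, and
\[
N(U)N(U^c)\le4\big(s(G)+Lr+L^2\big).
\]

\emph{Step 3: most pairs of units share a hub.} Put each vertex in $U$ independently with probability $1/2$. An ordered pair of vertex-disjoint units is counted by $N(U)N(U^c)$ with probability at least $2^{-6}$. So there are at most $256(s(G)+Lr+L^2)$ such pairs. With $c=\alpha/512$ and $r_0$ large enough, this is at most $\alpha r^2\le\alpha N^2$.

A vertex that is not a hub lies in at most $2\alpha r$ units. Hence at most $6\alpha rN\le6\alpha N^2$ ordered pairs share such a vertex. Two units drawn independently and uniformly therefore have disjoint sets of hubs with probability at most $7\alpha=\theta^2$.

\emph{Step 4: a star or a triangle of hubs.} Give each set of at most two hubs a mass, equal to the fraction of units that have exactly these hubs. We claim that some family of sets with total mass at least $1-7\theta$ either has a common hub or consists of the three sides of a triangle.

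Call a set \emph{good} if the sets disjoint from it have total mass at most $\theta$. Good sets are non-empty. By Step 3 and Markov's inequality they have total mass at least $1-\theta$. The claim follows if some singleton is good, or if all good sets have a common hub.

Otherwise choose good pairs $\{u,v\}$, $T_1\not\ni u$ and $T_2\not\ni v$. The sets that meet all three have total mass at least $1-3\theta$. Each is $\{u,x\}$ with $x\in T_1$ or $\{v,x\}$ with $x\in T_2$, so there are at most four. Discard those of mass at most $\theta$. By Step 3, any two of the remaining pairs intersect. Pairwise intersecting pairs have a common element or form a triangle, which proves the claim.

\emph{Step 5: deletion.} Delete the edges of all units whose set of hubs is outside this family. These are at most $2\cdot7\theta\cdot3r=r/100$ edges.

Suppose that the family has a common hub $v$, and remove $v$. No loops and no edges between large vertices remain. At a small vertex, the non-loop edges that do not end in $v$ are consecutive. If there are at least two, each lies in a unit that avoids $v$ and has been deleted. So all small vertices have degree at most one, and what remains is a forest.

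Suppose that the family is a triangle. No loops remain, and every remaining edge between large vertices joins two of the three hubs. Consider a small vertex that had at least two non-loop edges. Each remaining edge there ends in one of the three hubs. No two of them are parallel, because consecutive parallel edges form a unit with at most one hub. After removing any two of the three hubs, no edges between large vertices remain and all small vertices have degree at most one. This again is a forest.
\end{proof}

\subsection{Completion of the proof}
By Lemma \ref{lem:reduce} it suffices to prove the upper bound for a reduced graph $G$. Write $r$, $b$, $s$ and $t$ for its parameters. If $r<r_0$ or $s>cr^2$, then $b\le r^2\le r_0^2+s/c$. Otherwise Lemma \ref{lem:stable} applies, and we treat its two outcomes in turn.

\paragraph{Triangle type.} Let $G'$ be the graph after the deletion and $T$ the set of its three special vertices. Each component of $G'-T$ is a tree with at most one edge to each vertex of $T$. It therefore adds at most two to the cycle rank. The edges within $T$ add at most nine.

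At most $r/50$ components contain an end of a deleted edge. Any other component, with $p$ vertices, has a degree sum in $G$ between $3p$ and $2(p-1)+3$. It is thus a single vertex of degree three, joined to each vertex of $T$. Let $m$ be the number of these vertices. Then
\[
0.99r\le\rho(G')\le9+2m+0.04r,
\]
and so $m-1\ge r/3$.

Take distinct $u,v\in T$, and let $U$ consist of $u$, $v$ and these $m$ vertices. Then $\rho(G[U])\ge m-1$. The $m$ vertices are leaves of $G-\{u,v\}$, so $\rho(G-U)=\rho(G-\{u,v\})$. Hence $\rho(G-\{u,v\})\le3s/r$. Applying this to the three pairs in $T$, we can make $G$ of triangle type by deleting at most $9s/r$ edges. By (G2) the cost is at most $9s$.

In the resulting graph, apply (G4) to the vertices outside $T$. Each tree either disappears, or becomes an edge within $T$, or becomes a single vertex joined to each vertex of $T$. By (G2), the edges within $T$ can then be deleted at no cost. What remains is $K_{3,t'}$ with $t'\le t$. By \eqref{eq:K3t}, or by (G3) if $t'\le2$,
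\[
b\le\binom{t-1}2+9s .
\]

\paragraph{Star type.} There is a vertex $v$ such that $F=G-v$ has cycle rank $q\le r/100$. Deleting $q$ edges makes $F$ a forest, so $b\le rq$ by (G2) and (G3). We may thus assume $q\ge1$.

Obtain $F_0$ from $F$ by repeatedly deleting vertices of degree at most one, and let $V_0$ be the set of deleted vertices. Then $\rho(F_0)=q$. Each component of $F[V_0]$ is a tree with at most one edge to $F_0$. If it has $p$ vertices, it has at least $3p-2(p-1)-1=p+1$ edges to $v$. Hence $\rho(G[V_0\cup\{v\}])\ge|V_0|$, and
\begin{equation}\label{eq:V0}
s\ge q|V_0| .
\end{equation}

If $q=1$, then $F_0$ is a cycle. Delete all edges at $v$. Those that end in $F_0$ cost nothing. There are at most $3|V_0|+3$ others, and each costs at most one. As $b(F)\le1$, we obtain $b\le3s+4$ from \eqref{eq:V0}.

If $q\ge2$ and $|V_0|\ge r/40$, then $b\le rq\le40s$ by \eqref{eq:V0}.

Finally, let $q\ge2$ and $|V_0|<r/40$. There are at least $r-q$ edges at $v$. Since $G$ is reduced, $F$ has at least $(r-q-3)/3\ge r/4$ vertices. At most $|V_0|$ vertices of $F_0$ have a neighbour in $V_0$, and by (G5) at most $2q$ have degree above two in $F_0$. The other vertices of $F_0$ number at least
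\[
r/4-2|V_0|-2q\ge0.18r .
\]
They lie on threads of $F_0$ and have degree two in $F$, so they are adjacent to $v$.

There are at most $3q$ threads. Let $U$ be the union of the $\lfloor q/2\rfloor$ threads that contain the most of these vertices, or of all threads if there are fewer. Since $\lfloor q/2\rfloor\ge q/3$, the set $U$ contains at least $0.02r$ neighbours of $v$. Therefore
\[
\rho(G[U\cup\{v\}])\ge0.02r-q/2\ge0.015r,\qquad\rho(F-U)\ge q/2 .
\]
This split gives $s\ge0.0075\,rq$, and so $b\le rq\le134s$.

In every case $b\le\binom{t-1}2+C(s+1)$ for a universal constant $C$. By Lemma \ref{lem:reduce}, Theorem \ref{thm:graph} holds with $C_0=C+6400$. \qed

\end{document}
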